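# Disjoint Paths with Congestion Two: Near-Linear Treewidth Reduction and a Planar Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding whether $k$ given pairs in an undirected $n$-node graph can all be joined by paths, when every node and edge has an integer capacity of at least 2. This includes the *half-disjoint paths* problem. Our main result is an exact deterministic algorithm with running time $2^{k\,\mathrm{polylog}\,k}\,n^{O(1)}$. The problem is therefore polynomially solvable for up to $\log n/(\log\log n)^{O(1)}$ pairs; the previous bound was $(\log n/\log\log n)^{1/12}$ pairs. Under the Exponential Time Hypothesis our exponent is optimal up to the poly-logarithmic factor.

The algorithm rests on a deletion theorem. Once the treewidth exceeds $k\,\mathrm{polylog}\,k$, some node can be deleted without changing which matchings on the terminals are routable. If a fixed minor is excluded, treewidth $O(k)$ suffices. With unit capacities the threshold is exponential even in planar graphs.

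We also show that edge-disjoint paths with congestion 2 in planar graphs has a kernel with $O(k^6)$ edges. With congestion 1 there is no polynomial kernel unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

## 1 Introduction

We are given an undirected graph $G=(V,E)$ and pairs $s_1t_1,\dots,s_kt_k$, where $k\ge2$. Each node and edge has an integer capacity, possibly infinite. The goal is to join all pairs by paths so that no node or edge lies on more paths than its capacity. By attaching new leaves, we may assume that the $2k$ *terminals* are distinct leaves. A matching on the terminals is *routable* if its pairs can be joined in this way.

With unit capacities this is the disjoint paths problem, which Robertson and Seymour [21] solved in polynomial time for fixed $k$. Their algorithm deletes irrelevant nodes until the treewidth is bounded by a function of $k$. That function must be exponential, even in planar graphs [1].

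Capacities of at least 2 make the problem easier. Kleinberg [17] solved the half-disjoint paths problem in polynomial time for $O((\log\log n)^{2/15})$ pairs. Kawarabayashi and Kobayashi [14] raised this to $O((\log n/\log\log n)^{1/12})$. Better grid theorems can improve the exponent, but not beyond $1/2$, because forcing a $k\times k$ grid requires treewidth $\Omega(k^2\log k)$ [22].

Chekuri, Khanna and Shepherd [5] studied the same relaxation for approximation. In planar graphs they combined a crossbar of size *linear* in a well-linked set with a deletable edge lemma, and they proposed to carry both over to general graphs with a poly-logarithmic loss. Chuzhoy and Li [7] later obtained the corresponding approximation. We show that this program also gives nearly optimal bounds for the exact problem, in which no pair may be dropped.

**Theorem 1.1** *There is a constant $C$ and a deterministic algorithm that, given an undirected instance with $k$ pairs and integer capacities at least 2, finds a routing or decides that none exists in time $2^{O(k\log^Ck)}n^{O(1)}$. Unless the Exponential Time Hypothesis (ETH) fails, no algorithm runs in time $2^{o(k)}n^{O(1)}$, even if all capacities equal 2.*

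A non-terminal node $v$ is *deletable* if every matching on the terminals that is routable in $G$ is routable in $G-v$. Theorem 1.1 comes from the following structural result.

**Theorem 1.2** *There is a constant $C$ such that every undirected graph with $2k$ terminal leaves, integer capacities at least 2, and treewidth at least $Ck\log^Ck$ has a deletable node. For $K_h$-minor-free graphs, treewidth $C_hk$ suffices, where $C_h$ depends only on $h$.*

Thus some induced subgraph of near-linear treewidth has exactly the same routable matchings as $G$. A linear bound is necessary. In an $r\times r$ grid with edge capacities 2, ask for two paths between the ends of each row and of each column. These $4r$ paths need every edge.

One ingredient is a routing theorem for prescribed pairs. A set $X$ is *well-linked* if any two subsets $X_1,X_2\subseteq X$ of equal size, not necessarily disjoint, are joined by $|X_1|$ node-disjoint paths.

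**Theorem 1.3** *There is a constant $C$ such that if $X$ is well-linked in $G$ and $|X|\ge Ck\log^Ck$, then any $k$ disjoint pairs in $X$ can be joined by paths with at most 2 paths on each node. For $K_h$-minor-free graphs, $|X|\ge C_hk$ suffices.*

In planar graphs we can reduce the size of the instance as well as its treewidth.

**Theorem 1.4** *Let $G$ be a planar graph with $2k$ terminal leaves, even edge capacities, and no node capacities. In polynomial time one can compute a planar graph $G'$ with $O(k^6)$ edges and the same terminals, such that a matching is routable in $G$ if and only if it has edge-disjoint paths in $G'$. Consequently, planar edge-disjoint paths with congestion 2 has a kernel with $O(k^6)$ edges and pairs.*

In contrast, Włodarczyk and Zehavi [24] proved that planar edge-disjoint paths with congestion 1 has no polynomial kernel unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

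### 1.1 Overview of the Algorithm

Let $w=k\,\mathrm{polylog}\,k$.

1. Find either a tree decomposition of width less than $2w$ or a well-linked set $Y$ of size $w$. In the first case, finish by dynamic programming.
2. Compute a minimum cut between the terminals and the bulk of $Y$.
3. Delete a node of $Y$ beyond this cut whose removal does not lower the minimum cut value. Return to Step 1.

The work lies in proving that Step 3 is safe. There are two obstacles.

First, a routing may saturate the cut, while a crossbar needs spare capacity to let paths cross. We show that one unit of surplus connectivity at a time is enough to spread the paths out, until each ends at its own node of a large well-linked set.

Second, a crossbar of near-linear size is sparse, and the paths leading to it may damage it. We therefore choose the approach paths first and build the crossbar afterwards. The whole construction consists of two families of disjoint subgraphs, which gives congestion 2.

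### 1.2 Related Work

The deletion strategy is due to Robertson and Seymour [21], and its use with half-integral crossbars to Kleinberg [17]. Kawarabayashi and Reed [15] obtained nearly linear time for fixed $k$. In directed graphs the half-disjoint problem is NP-hard for a constant number of pairs [2], although a promise version is polynomial for fixed $k$ [11].

Our closed sets are those of the tangle matroid of [20]. The idea of deleting part of a crossbar that the terminals cannot reach is from [5]. For edge congestion in planar graphs, that paper routes prescribed pairs of a well-linked set with congestion 3, and a constant fraction of a given matching with congestion 2.

Embedding an expander by the cut-matching game [16] and routing greedily in it follows [19, 7]. A poly-logarithmic approximation with node congestion 2 is given in [4]. These algorithms choose which pairs to route, so they do not yield an exact reduction.

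The two-stage plan of our kernel, first concentric cycles and then a disc, resembles that of the kernel in [24] for node-disjoint paths parameterized by $k$ plus treewidth. Lemma 6.3 is a form of the classical reduction of medial graphs in a disc [8]. We prove it with the circular decomposition of [6].

**Organization:** Section 2 develops closed sets. Section 3 proves Theorem 1.3, and Section 4 finds a deletable node. Section 5 proves Theorems 1.1 and 1.2. Section 6 proves Theorem 1.4 and can be read on its own.

## 2 Preliminaries

### 2.1 Well-Linked Sets and Treewidth

Until Section 6, "disjoint" means node-disjoint. We write $A+y$ for $A\cup\{y\}$. A *separation* is a pair $(L,R)$ with $L\cup R=V$ and no edge between $L\setminus R$ and $R\setminus L$. Its *order* is $|L\cap R|$. By Menger's theorem, $X$ is well-linked if and only if every separation satisfies
$$|L\cap R|\ \ge\ \min\{|L\cap X|,\ |R\cap X|\}. \tag{1}$$

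If $X$ is well-linked and $D\subseteq X$, then $X\setminus D$ is well-linked in $G-D$: add $D$ to both sides of a separation. Applying (1) to a balanced separation shows that $G$ has treewidth at least $|X|/3-1$. The converse is also standard [21, 10].

**Lemma 2.1** *In time $2^{O(w)}n^{O(1)}$ one can find either a tree decomposition of width less than $2w$ or a well-linked set of size $w$.*

**Proof.** We recursively decompose a subgraph $J$ with a prescribed set $Y$ of at most $w$ nodes in the root bag. If $J$ has at most $w$ nodes, use one bag. Otherwise enlarge $Y$ to size $w$, and test by $4^w$ flow computations whether it is well-linked in $J$. If so, stop.

If not, let $(L,R)$ violate (1). Use $Y\cup(L\cap R)$ as the root bag. Recurse on $J[L]$ with prescribed set $(Y\setminus R)\cup(L\cap R)$, and symmetrically on $J[R]$. Both sets have fewer than $w$ nodes. So every call that recurses prescribes a new node, and there are $O(n)$ calls. □

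### 2.2 Closed Sets

Fix a well-linked set $Y$ of size $w\ge10$. For $A\subseteq V$, let $\partial A$ be the set of nodes of $A$ with a neighbor outside $A$. For nonnegative node weights $u$, the function $u(\partial A)$ is submodular. Let $G_A=G-(A\setminus\partial A)$.

Call $A$ *light* if $|A\cap Y|\le w/2$. By (1),
$$|A\cap Y|\le|\partial A|\ \text{ if $A$ is light},\qquad |Y\setminus A|\le|\partial A|\ \text{ otherwise}. \tag{2}$$

A light set $A$ with $|\partial A|\le w/5$ is *closed* if every light proper superset has a larger boundary. Every light $B$ with $|\partial B|\le w/5$ has a closed superset, called a *closure* of $B$. To obtain one, take a light superset with smallest boundary, and maximal subject to that.

We use the following observation twice.

**(M)** If $F\subseteq A$ and a set $Q\subseteq A$ meets every path from $F$ to $\partial A$ in $G[A]$, then some set $B$ satisfies $F\subseteq B\subseteq A$ and $\partial B\subseteq Q$.

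Indeed, let $B$ consist of $Q$ and the nodes reachable from $F\setminus Q$ in $G[A]-Q$.

**Lemma 2.2** *Let $A$ be closed with $|\partial A|+1\le w/5$, let $y\notin A$, and let $A'$ be a closure of $A+y$. Then $|\partial A'|=|\partial A|+1$, and there are $|\partial A|+1$ disjoint paths from $\partial A+y$ to $\partial A'$. Apart from their first nodes, these paths lie in $A'\setminus(A+y)$.*

**Proof.** By (2) the set $A+y$ is light, so $A'$ exists and $|\partial A'|\le|\partial A|+1$.

Suppose the paths do not exist in $G[A']$. Menger's theorem and (M) give a set $B$ with $\partial A+y\subseteq B\subseteq A'$ and $|\partial B|\le|\partial A|$. Then $A\cup B$ is a light proper superset of $A$ whose boundary lies in $\partial B$. This contradicts closedness.

Every node of $\partial A+y$ starts its own path. A path that entered $A\setminus\partial A$ would have to meet $\partial A$ again, either to leave $A$ or to end in $\partial A'$. Hence no path does so. □

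We call the passage from $A$ to $A'$ *growing at $y$*.

**Lemma 2.3** *If $A$ is closed and $y\notin A$, then $\partial A+y$ is well-linked in $G_A$.*

**Proof.** Put $F=\partial A+y$ and $b=|\partial A|$. Suppose a separation $(L,R)$ of $G_A$ violates (1) for $F$. Then $|L\cap R|\le b$.

The boundary of $(A\cup L)+y$ lies in $(L\cap R)\cup(F\setminus L)$, which has at most $b$ nodes. Since $A$ is closed, $(A\cup L)+y$ is not light. By (2) it misses at most $b$ nodes of $Y$. The same holds for $(A\cup R)+y$.

Every node of $Y$ is missed by one of these two sets, or lies in $A+y$, or lies in $L\cap R$. Hence $w\le4b+1$, contradicting $b\le w/5$. □

## 3 Routing Prescribed Pairs

In this section we prove Theorem 1.3. Let $T\subseteq X$ be the set of the $2k$ endpoints. Replace $G$ by a minimal induced subgraph containing $X$ in which $X$ is well-linked. Its treewidth is still at least $|X|/3-1$.

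### 3.1 Reaching a Crossbar

Minimality ensures that $T$ can reach every large well-linked set.

**Lemma 3.1** *If $Y$ is well-linked in $G$ and $|Y|\ge20k$, then there are $2k$ disjoint paths from $T$ to $Y$.*

**Proof.** Otherwise some separation $(L,R)$ of order less than $2k$ has $T\subseteq L$ and $Y\subseteq R$. By (1), $|R\cap X|<2k$. So $L\cup X$ has fewer than $4k$ boundary nodes and contains fewer than $4k$ nodes of $Y$. Let $A$ be a closure of $L\cup X$ with respect to $Y$, and take $y\notin A$. We show that $X$ is well-linked in $G-y$, contrary to minimality.

Let $B=V(G_A)$, and let $(L',R')$ be any separation of $G-y$. By Lemma 2.3, $\partial A$ is well-linked in $G_A-y$. So we may assume that $|R'\cap\partial A|\le|L'\cap R'\cap B|$.

Now $(L'\cup B,\ R'\cap A)$ is a separation of $G$. Its separator is $((L'\cap R')\setminus B)\cup(R'\cap\partial A)$, which has at most $|L'\cap R'|$ nodes. Its sides contain $L'\cap X$ and $R'\cap X$ respectively, since $X\subseteq A$. Hence (1) holds for $(L',R')$. □

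Suppose now that the nodes of $Y$ are the roots of $|Y|$ disjoint trees, which we call *rails*.

**Lemma 3.2** *The paths in Lemma 3.1 can be chosen to meet only $2k$ rails.*

**Proof.** Choose the paths with the fewest edges outside the rails. Suppose they meet a rail whose root is not the last node of a path. Let $x$ be a node of that rail that lies on a path and is nearest to the root. Reroute that path from $x$ along the rail to the root. The paths remain disjoint. The discarded part ended on a different rail, so it had an edge outside the rails. This contradicts our choice. □

### 3.2 Building the Crossbar

We use three known results.

**Grid minors [9].** A $K_h$-minor-free graph of treewidth at least $c_hg$ has a $g\times g$ grid minor.

**Path-of-sets systems [3].** There is a constant $a$ with the following property. Let $g,\ell>2$, and let $G$ have treewidth $\kappa>1$ with $\kappa/\log^a\kappa\ge a\,g\,\ell^a$. Then $G$ has disjoint node sets $S_1,\dots,S_\ell$, called *clusters*, and sets $N_i\subseteq S_i$ of size $g$ that are well-linked in $G[S_i]$. Moreover, $G$ has $g$ disjoint paths, each containing one node of every $N_i$.

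**The cut-matching game [16].** In each round, one player bisects a set of $2q$ nodes and an adversary supplies a perfect matching across the bisection. Within $O(\log^2(2q))$ rounds, the first player can ensure that the union of the matchings has $|\delta(U)|\ge|U|/2$ whenever $|U|\le q$.

We also need the usual greedy bound (cf. [19]).

**Lemma 3.3** *Let $\Gamma$ have $2q$ nodes, maximum degree $d$, and $|\delta(U)|\ge|U|/2$ whenever $|U|\le q$. For any partition of its nodes into pairs, $\Omega(q/(d^2\log 2q))$ of the pairs can be joined by disjoint paths.*

**Proof.** Let $r=\lceil16d\ln 2q\rceil$. While some remaining pair has a path of length at most $2r$, select that path and delete its nodes. Let $D$ be the set of deleted nodes.

In $\Gamma-D$, repeatedly grow a ball $U$ until at most $|U|/8$ remaining edges leave it, and then remove it. Each growth step multiplies $|U|$ by at least $1+1/(8d)$, so every radius is at most $r$. No ball contains a pair, so each has at most $q$ nodes.

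The balls and the single nodes of $D$ partition $\Gamma$. By expansion, at least $q/2$ edges join different parts. By construction, at most $q/4+d|D|$ do. Thus $|D|\ge q/(4d)$, while each selected path has at most $2r+1$ nodes. □

**Proof of Theorem 1.3.** We construct two *layers*, each a family of disjoint connected subgraphs. Each pair receives members of these layers whose union is connected and contains both its endpoints. No member is given to two pairs. Choosing a path in each union then gives congestion 2.

*General graphs.* Let $d=O(\log^2k)$ bound the length of the cut-matching game on at most $2k$ nodes. Let $f$ be a sufficiently large multiple of $d^2\log^2k$. Take a path-of-sets system with $g=2k(f+10)$ and $\ell=1+f(d+1)$. It exists when $C$ is large enough. Its $g$ paths are the rails, rooted at $Y=N_1$.

Layer one consists of the paths from Lemma 3.2 and the rails they miss. Link the $2k$ last nodes of these paths to the roots of $2k$ missed rails, by disjoint paths in $G[S_1]$. Each node of $T$ now has its own *home rail*. Layer two consists of these links and of the paths chosen below inside the other clusters. Each cluster is used for only one family of disjoint paths.

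We join the pairs in $f$ phases. Suppose $q$ pairs remain. Take $2q$ unused rails of layer one and $d+1$ unused clusters.

In the first of these clusters $S_i$, use the well-linkedness of $N_i$ to link the $2q$ remaining home rails to the new rails. This transfers the pairing to the new rails. Then play the cut-matching game on the new rails, one round per cluster. For each bisection, well-linkedness supplies disjoint paths that match its two halves.

Apply Lemma 3.3 to the resulting graph. Each selected path corresponds to a connected union of rails and layer-two paths. Give it to its pair, together with the members that lead to it from the two endpoints. The other pairs keep their home rails for the next phase.

Each phase joins an $\Omega(1/(d^2\log k))$ fraction of the remaining pairs, so $f$ phases suffice.

*$K_h$-minor-free graphs.* Take a grid minor with $g=20k$ rows and $g+k$ columns. The rails are spanning trees of the rows, rooted in the first column. Let $S_1$ be the union of the first $g$ columns.

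The set $Y$ of roots is well-linked in $G[S_1]$. Indeed, a separation $(L,R)$ of order less than $g$ leaves some column inside $R\setminus L$, say. Then the row of every root in $L$ meets $L\cap R$.

Assign home rails as before. Join the two home rails of the $i$th pair by column $g+i$, which we put in layer two. □

## 4 Finding a Deletable Node

In this section only nodes have capacities, given by a finite integer vector $u$. The set $T$ consists of $2k$ terminals of capacity 1, which need not be leaves. All other nodes have capacity at least 2.

Let $W$ be the size that Theorem 1.3 requires for $k$ pairs. Fix a well-linked set $Y$ of size $w=5(W+6k+1)$. For a capacity vector $u'$ define
$$\mu(u')=\min\{u'(\partial A):\ A\text{ is light and }T\subseteq A\}.$$
Taking $A=T$ gives $\mu(u)\le2k$. Fix a minimizer $A_0$ for $u$. Call $v\in Y\setminus A_0$ *spare* if setting $u(v)=0$ does not change $\mu$.

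**Theorem 4.1** *A spare node exists, and every spare node is deletable.*

**Lemma 4.2** *A spare node exists.*

**Proof.** Choose a minimal integer vector $u'$ with $1\le u'\le u$ and $\mu(u')=\mu(u)$. By (2), each minimizer for $u'$ contains at most $2k$ nodes of $Y$. The union of two minimizers is therefore light, and by submodularity it is again a minimizer. So there is a largest minimizer, and it contains $A_0$.

Take $v\in Y$ outside it. Lowering $u'(v)$ by one does not change $\mu$, so $u'(v)=1$ by minimality. Since $\mu$ is monotone, $v$ is spare. □

Now fix a spare node $v$ and a routing of some matching on $T$. Keep the paths that lie inside $A_0$. From every other path keep its maximal initial and final segments in $A_0$, and put a *token* at the node of $\partial A_0$ where each segment stops. There are at most $2k$ tokens, and at most $u(z)$ of them at any node $z$. It remains to join the tokens in their original pairs, outside $A_0+v$.

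For $A\supseteq A_0$, a *token family in $A$* consists of one path for each of some of the tokens. Each path starts at its token and otherwise lies in $A\setminus(A_0+v)$, and the paths respect the capacities there.

**Lemma 4.3** *For every light $A\supseteq A_0$, some token family in $A$ takes all tokens to $\partial A$.*

**Proof.** Since $v$ is spare, (M) and the max-flow min-cut theorem give $\mu(u)$ paths from $T$ to $\partial A$ in $G[A]-v$ that respect the capacities. Each meets $\partial A_0$, because $\partial A\cap A_0\subseteq\partial A_0$.

As $u(\partial A_0)=\mu(u)$, each path meets $\partial A_0$ exactly once, and each $z\in\partial A_0$ lies on exactly $u(z)$ paths. After meeting $\partial A_0$, a path stays outside $A_0$. Keep one such final part for each token. □

A token family is a *placement* if its paths end at distinct nodes of $\partial A\setminus A_0$, and each end lies on no other path of the family.

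When we grow $A$, we extend each token path along the path of Lemma 2.2 that starts at its end. The extensions are disjoint and use only new nodes. So a placement remains a placement.

**Lemma 4.4** *There is a closed set $A\supseteq A_0+v$ with $|\partial A|\le6k+1$ and a placement of all tokens in $A$.*

**Proof.** Start with a closure $A$ of $A_0+v$, for which $|\partial A|\le2k+1$, and with the empty placement. We show how to place one more token by growing at most twice.

Let $Z$ be the set of ends of the current placement. View token families as integral flows from the tokens to a sink joined to $\partial A$, where flow reaching $Z$ must go directly to the sink. The current placement is such a flow. So is the family of Lemma 4.3, once each path is cut at its first node in $\partial A$.

We can therefore augment the current flow until it carries all tokens. Augmenting paths never lower the flow on an arc into the sink, so every node of $Z$ still ends a path. Keep one path ending at each node of $Z$, and one further path $P$. Let $z\in\partial A$ be the end of $P$.

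Extend $P$ to a neighbor $y\notin A$ of $z$, and grow at $y$. The $|Z|+1$ paths now have distinct ends on the new boundary, outside $A_0$. They form a placement unless $z\in Z$ and the other path ending at $z$ has not moved. In that case, extend this other path to a neighbor $y'$ of $z$ outside the new closed set, and grow at $y'$. □

**Proof of Theorem 4.1.** Existence is Lemma 4.2. For deletability, take the placement of Lemma 4.4. Call a node of $\partial A$ *blocked* if it lies in $A_0+v$ or is an inner node of a token path. At most $6k+1$ nodes are blocked.

Keep growing at arbitrary nodes until $|\partial A|=w/5$. This creates no new blocked nodes, since each path of Lemma 2.2 meets the new boundary only at its last node. Let $D$ be the final set of blocked nodes.

By Lemma 2.3, the set $\partial A\setminus D$ is well-linked in $J=G_A-D$, and it has at least $W$ nodes. The graph $J$ avoids $A_0+v$ and meets the token paths only at their ends. Theorem 1.3 joins these ends in the required pairs, with congestion 2 in $J$.

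Concatenate the kept segments, the token paths, and the paths in $J$. Shorten the resulting walks to paths. Loads in $A_0$ have not increased, and each node of $J$ serves at most two pairs. All other nodes carry only token paths, and $v$ is unused. □

## 5 Proofs of Theorems 1.1 and 1.2

We first bring the instance into the form of Section 4. Merge parallel edges, adding their capacities, and truncate all capacities at $k$. Subdivide each edge by a node of the same capacity. Give the terminal leaves capacity 1. These steps preserve routability, well-linked sets, and the absence of a $K_h$ minor.

**Proof of Theorem 1.2.** If the original graph has treewidth at least $2w$, then by Lemma 2.1 it has a well-linked set $Y$ of size $w$. Theorem 4.1 gives a deletable node in $Y$. By Theorem 1.3, we have $w=k\,\mathrm{polylog}\,k$ in general and $w=O_h(k)$ for $K_h$-minor-free graphs. □

**Proof of Theorem 1.1.** Replace each non-terminal node by copies of capacity 2 or 3 with the same total capacity. Copies of adjacent nodes are adjacent. This preserves routability.

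Now run the algorithm of Section 1.1. To compute $\mu$ and a minimizer, try all choices of $A\cap Y$ and solve a minimum cut problem for each. Hence a spare node can be found in time $2^{O(w)}n^{O(1)}$. By Theorem 4.1 it is safe to delete it.

Eventually we obtain a tree decomposition of width less than $2w$. Split each node into at most three copies of capacity 1. This gives a disjoint paths instance with a decomposition of width $O(w)$, which dynamic programming solves in time $2^{O(w\log w)}n^{O(1)}$ [23].

For the lower bound, ETH excludes time $2^{o(N)}$ for 3-SAT formulas of size $N$ [12]. The standard reduction [13] produces a node-disjoint paths instance with $O(N)$ nodes, as follows. Each variable gives a pair joined by two paths, one through its positive occurrences and one through its negative occurrences. Each clause gives a pair whose two terminals are adjacent to the occurrences in that clause.

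Give every node and edge capacity 2. At every node, attach two new leaves that form a pair. These pairs use one unit of each node's capacity, so the new instance is equivalent. It has $k=O(N)$ pairs. □

## 6 A Kernel for Planar Graphs

In this section only edges have capacities, and parallel edges are allowed. We treat components separately. So let $G$ be connected and embedded in the sphere, with $t\le2k$ terminal leaves.

Give each terminal edge capacity 2. Truncate the other capacities at $2k$, and split each edge into parallel edges of capacity 2.

We use the theorem of Okamura and Seymour [18]. Suppose all demand endpoints lie on the outer face of a plane graph, and at each node the total capacity plus the total demand is even. Then an integral routing exists if and only if no cut separates more demand than its capacity.

### 6.1 Routers

Consider a terminal-free subgraph $J$ with a set of *boundary edges*, each having one end in $J$. Give each boundary edge two *slots*. Call $J$ a *router* if every pairing of the slots can be realized in $J$ with at most two paths per edge.

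A single node is a router. If $G[S]$ is a router with boundary $\delta(S)$, then replacing it by any other router preserves the routable matchings.

**Lemma 6.1** *Let $J$ be drawn in a disc, with its boundary edges running to the rim. Suppose there are $c$ disjoint paths through $J$ such that every boundary edge is the first or last edge of one of them. Suppose also that $J$ has $c$ edge-disjoint connected subgraphs, each meeting all these paths. Then $J$ is a router.*

**Proof.** The parity condition holds. So it suffices to show that every cut of $J$ has at least as many edges as there are boundary edges on one of its sides.

There are at most $2c$ boundary edges, so this is clear for cuts with at least $c$ edges. A smaller cut leaves one of the connected subgraphs, say $Q$, entirely on one side. Fix a node of $Q$ on each path. Every boundary edge on the other side is separated from the fixed node of its path by its own cut edge. □

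For $d\ge2$ boundary edges, define the *standard router* as follows. It has $d$ vertical paths with $2d$ nodes each, and one boundary edge at the top of each path. Paths $i$ and $i+1$ are joined at height $j$ whenever $i\equiv j\pmod 2$.

For each $r$, the nodes at heights $2r-1$ and $2r$ induce a connected subgraph, so Lemma 6.1 applies. The standard router has $2d^2$ nodes and maximum degree 3. Substituting it for each node of degree above 3, we may assume that $G$ has maximum degree 3.

### 6.2 Shortening Dual Distances

**Lemma 6.2** *If two faces containing terminals have dual distance at least $9t(3t+1)$, then in polynomial time we can find a smaller connected plane graph of maximum degree 3 with the same routable matchings.*

**Proof.** *Choosing an annulus.* Breadth-first search in the dual gives $9t(3t+1)$ nested edge-disjoint cycles $C_i$ separating the two faces. They are node-disjoint, since degrees are at most 3. Number them from the inside out.

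Let $n_i$ be the number of terminals inside $C_i$. Let $\lambda_i$ be the maximum number of edge-disjoint paths from these terminals to $C_i$. Define $\rho_i$ in the same way for the terminals outside $C_i$.

The three sequences $n_i$, $n_i-\lambda_i$ and $t-n_i-\rho_i$ are monotone, with values in $\{0,\dots,t\}$. So all three are constant on some $N=9t$ consecutive cycles. Rename these $C_1,\dots,C_N$. Write $\lambda,\rho\ge1$ for the common values, and put $c=\max\{\lambda,\rho\}\le t$.

Since $\lambda_1=\lambda$, some set $U$ strictly inside $C_1$ contains the inner terminals and has $|\delta(U)|=\lambda$. Since $\lambda_N=\lambda$, the edges of $\delta(U)$ start $\lambda$ edge-disjoint paths that reach $C_N$ without returning to $U$. Call these paths *wires*. Choose $U'$ outside $C_N$ symmetrically.

Let $S=V\setminus(U\cup U')$. It contains no terminal. The graph $G[S]$ is connected, because every edge of $\delta(S)$ leads within $S$ to all the cycles. We prove that $G[S]$ is a router.

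*Two tight cuts.* The annulus contains $c$ edge-disjoint paths $P_1,\dots,P_c$ from $C_1$ to $C_N$ with no inner node on these two cycles. They are node-disjoint, again by the degree bound. Choose them so that their union $H$ with the $N$ cycles has the fewest edges.

For $j\in\{2t,7t\}$, take an edge $e$ of $P_1$ running between $C_j$ and $C_{j+1}$. By minimality and Menger's theorem, $e$ lies in a cut $\delta_H(B_j)$ of exactly $c$ edges, where $B_j$ contains $C_1$ and avoids $C_N$. Each $P_i$ crosses this cut exactly once. Both sides are connected in $H$, since every cut edge is joined along its path to $C_1$ on one side and to $C_N$ on the other.

The cut meets at most $c/2$ of the cycles. So it misses one of $C_{j-t+1},\dots,C_j$ and one of $C_{j+1},\dots,C_{j+t}$. Each side is connected and contains an end of $e$. It follows that $B_j$ contains every node of $H$ on or inside $C_{j-t+1}$, and no node on or outside $C_{j+t}$.

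*The middle is a router.* The graph $J=H[B_{7t}\setminus B_{2t}]$ lies in the annulus between the dual curves of the two cuts. It contains $C_{3t},\dots,C_{6t}$. Take the $2c$ cut edges as its boundary edges.

Slit this annulus along the left side of $P_1$, deleting the edges that leave $P_1$ on that side. The result is drawn in a disc. Each of $C_{3t},\dots,C_{6t}$ winds around the annulus, so it contains an arc crossing the disc from one side of the slit to the other. That arc contains a surviving path that meets every $P_i$. By Lemma 6.1, $J$ is a router.

*Reaching the middle.* Let $K$ be the union of $H[B_{2t}]$, the cut $\delta_H(B_{2t})$, and the wires up to their first nodes on $C_t$. Deleting fewer than $\lambda$ edges of $K$ spares

- one of these wire segments,
- one of the cycles $C_1,\dots,C_t$, and
- the initial part of some $P_i$, including its cut edge.

The spared cycle meets the other two. By Menger's theorem, $K$ has edge-disjoint paths from all edges of $\delta(U)$ to distinct boundary edges of $J$. The same holds for $\delta(U')$ on the other side. The two families use no edge of $J$ and share no edge with each other. Each path can carry two slots, so $G[S]$ is a router.

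Finally, contract $S$ and substitute the standard router. This removes at least $cN=9ct$ nodes and adds $2(\lambda+\rho)^2\le8ct$ nodes. □

### 6.3 Compressing a Disc

**Lemma 6.3** *Let $J$ be drawn in a disc, with $b$ leaves on the rim and all other nodes of even degree. In polynomial time one can find $b/2$ chords matching these leaves, such that the plane graph formed by the chords has edge-disjoint paths for exactly the same matchings on the leaves as $J$.*

**Proof.** By parity, any edge-disjoint routing extends to a routing of a perfect matching. So it suffices to consider perfect matchings.

Number the leaves cyclically, and let gap $i$ be the part of the rim between leaves $i$ and $i+1$. Let $d(p,q)$ be the least number of edges crossed by a curve in the disc that joins gap $p$ to gap $q$ and avoids the nodes.

We claim that a perfect matching is routable if and only if, for all $p,q$, at most $d(p,q)$ of its pairs are separated by gaps $p$ and $q$. Necessity is clear. For sufficiency, take a node set $U$. The boundary of a thin neighborhood of $J[U]$ consists of curves that together cross each edge of $\delta(U)$ once. Every pair separated by $U$ is separated by one of these curves that joins two gaps. So the cut condition holds, and the Okamura–Seymour theorem applies.

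It remains to realize $d$ by chords. For leaves $i\ne j$ put
$$x_{ij}=\tfrac12\big(d(i-1,j-1)+d(i,j)-d(i-1,j)-d(i,j-1)\big).$$
Curves realizing the first two terms meet, and exchanging their tails shows that $x_{ij}\ge0$. Even degrees give $d(p,q)\equiv q-p\pmod2$. So $x_{ij}$ is an integer, and $d(i-1,i)=1$. Telescoping gives
$$\sum_{j\ne i}x_{ij}=1,\qquad\sum_{i=p+1}^{q}\ \sum_{j=q+1}^{p+b}x_{ij}=d(p,q).$$

Thus $x$ is a perfect matching. Draw it with straight chords in general position. Exactly $d(p,q)$ chords separate gaps $p$ and $q$, and a straight segment between the gaps crosses no others. Hence the chord graph has the same function $d$ as $J$. □

**Proof of Theorem 1.4.** Apply Lemma 6.2 as long as possible. Then the faces containing terminals are spanned by a dual tree with $O(k^3)$ edges.

Replace each edge by two parallel edges of capacity 1, and split each terminal into a terminal leaf and an idle leaf. Extend the tree within its faces to all these leaves. Remove a thin neighborhood of the tree from the sphere.

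What remains is a disc with $b=O(k^3)$ edge ends on its rim and even degrees inside. Replace its contents using Lemma 6.3, and glue the neighborhood back. Any routing induces a matching on the $b$ ends, so routability is preserved. The chords have $O(b^2)$ crossings, so the resulting graph $G'$ has $O(k^6)$ edges.

To return to congestion 2, give each edge of $G'$ capacity 2 and add a pair joining its ends. Suppose a routing sends the added pair of an edge $e$ along another path $Q$. Move that pair to $e$, and if $e$ was full, divert one of its two paths along $Q$. Repeating this puts every added pair on its own edge, and the original pairs are then routed edge-disjointly. So the new instance is equivalent. □

## 7 Concluding Remarks

Our general bounds are tight only up to poly-logarithmic factors, and the exponent $C$ inherited from [3] is large. Section 4 loses only a constant factor, so any improvement to Theorem 1.3 carries over to Theorems 1.1 and 1.2. It would be interesting to know whether treewidth $O(k\log k)$ already forces a deletable node.

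The kernel relies on planarity and on even edge capacities. We have not resolved whether edge-disjoint paths with congestion 2 has a polynomial kernel in general graphs. The deletion theorem uses unit demands, and we do not know whether it extends to unsplittable flow with $d_{\max}\le u_{\min}/2$.
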